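# Estimation of a groupwise additive multiple-index model with unknown groups, and its computational price

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a groupwise additive multiple-index model one least squares vector contains all the index vectors, but it does not say which predictors belong together. We study how many observations are needed to find $K$ unknown groups of about $p$ predictors each, where $K$, $p$ and the dimension $d\asymp Kp$ may grow. We assume normal predictors, coefficients of comparable size, and nonlinear Lipschitz links with a nonzero linear trend. For independent predictors and a common link, exhaustive search needs only order $d\log d$ observations. A non-iterative polynomial-time procedure succeeds, up to logarithmic factors, at an explicit sample size $n^*$ determined by the link. It is $d\min(K,p)$ for the hinge link and $d\min(K,p)^2$ for the logistic link. For every such link, with normal errors and a fixed signal-to-noise ratio, we prove a matching lower bound for low-degree polynomials. Below $n^*$ they can neither find the groups nor predict better than linear least squares. The upper bounds for these two links also hold under an unknown, well-conditioned covariance matrix.

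*Key words and phrases:* Cumulants, group identification, least squares, low-degree polynomials, multiple-index models, statistical–computational gap.

## 1. Introduction

Regression with many predictors is much easier when the predictors act in groups. Groupwise dimension reduction exploits this by forming a few linear combinations within each group (Li, Li and Zhu 2010; Guo et al. 2015). These methods take the groups from subject knowledge. It is natural to ask what that knowledge is worth, and whether the data could have supplied it.

Let $G_1,\dots,G_K$ be a partition of the coordinates of $V\in\mathbb R^d$, and consider the model

$$Y=\sum_{k=1}^K g_k(\beta_k^\top V)+\epsilon, \tag{1.1}$$

where $\beta_k$ is supported on $G_k$, the link $g_k$ is unknown, and $\epsilon$ is independent of $V$. Extending Li and Duan (1989), Wang, Zhang, Liang and Zhu (2015) showed under a linearity condition that the least squares coefficient vector is $\beta_{LS}=\sum_k\phi_k\beta_k$ for some constants $\phi_k$. Our starting point is that computing this vector makes no use of the partition. With unknown groups, least squares still estimates all $d$ coefficients, and what remains is to decide which of them go together.

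Little is known about the cost of this step. Adragni et al. (2016) proposed agglomerative clustering to find groups for dimension reduction. Hancock, Golea and Marchand (1994) learned threshold networks with unknown disjoint inputs, using membership queries. For a fixed number of indices with normal predictors, Damian et al. (2024) and Damian, Lee and Bruna (2025) found matching algorithms and computational lower bounds. For a growing number of additive indices without group structure, Oko et al. (2024) gave upper and lower bounds that do not match. Defilippis et al. (2026) showed that, when $n$ is proportional to $d$, computational gaps are governed by the lowest power of the link that is correlated with the second Hermite polynomial. Our parameter $b$ below plays a related role. To our knowledge, the sample size needed to find a growing number of groups in (1.1) has not been determined.

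We answer this question for normal predictors and coefficients of comparable size. Suppose that the groups have about $p$ members, and put $q=\min(K,p)$. Without a limit on computation, order $d\log d$ observations suffice. For independent predictors and a common Lipschitz link with a nonzero linear trend, a polynomial-time procedure succeeds, up to logarithmic factors, with

$$n^*=\min\{dK^{b-1}q^{j-1}:\ b\ge1,\ j\ge2,\ \kappa_{b,j}\neq0\} \tag{1.2}$$

observations. Here $\kappa_{b,j}$ is a joint cumulant of the index and the nonlinear part of the link. Our main result is that, for every such link and with normal errors, low-degree polynomials fail below $n^*$. Since $n^*\ge dq$, knowledge of the groups is worth a polynomial factor to such methods whenever $K$ and $p$ are powers of $d$. Low-degree lower bounds are a standard form of evidence for computational hardness (Wein 2025), but they do not rule out all polynomial-time algorithms.

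Thresholds resembling the individual terms of (1.2) occur in planted clustering problems, where one matrix or tensor is observed with independent errors (Chen and Xu 2016; Luo and Zhang 2022; Fu and Sohn 2026). In regression, moments of all orders are available at once, and their errors are dependent. We handle this by extending the cumulant method of Schramm and Wein (2022) to independent samples from a non-normal law. We combine it with a bound for random balanced partitions in the style of Féray (2018) and Even, Giraud and Verzelen (2025).

Section 2 gives the identification result, the estimation procedure and the main theorems. Section 3 treats particular links, prediction and predictor selection. Proofs are in the Appendix.

## 2. Identifiability and estimation

Let $Z\sim N(0,1)$. For a Lipschitz link $g$, define

$$\phi(g)=Eg'(Z),\qquad h(t)=g(t)-Eg(Z)-\phi(g)t .$$

Let $\kappa_{b,j}(g)$ be the joint cumulant of $b$ copies of $h(Z)$ and $j$ copies of $Z$. For $j\ge2$ we have $\kappa_{1,j}(g)=E\{g(Z)He_j(Z)\}$, where $He_j$ is the $j$th Hermite polynomial. Hence a nonlinear $g$ has a smallest $r\ge2$ with $\kappa_{1,r}(g)\neq0$.

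Write $n_{b,j}=dK^{b-1}q^{j-1}$, and define $n^*=n^*(g)$ by (1.2). Since $K\ge q$, the minimum is attained with $b+j\le r+1$, and $dq\le n^*\le dq^{r-1}$.

We use the following conditions, in which $K,p\ge2$ and $M\ge2$ is a fixed integer.

(C1) $V\sim N(0,\Sigma)$, the eigenvalues of $\Sigma$ lie in $[1/M,M]$, $EY=0$, and $E\exp\{\epsilon^2/(M^2K)\}\le2$.

(C2) $p\le|G_k|\le Mp$, $\mathrm{Var}(\beta_k^\top V)=1$, and $M^{-1}\le\sqrt p\,|\beta_{ki}|\le M$ for $i\in G_k$.

(C3) Each $g_k$ is $M$-Lipschitz, and $\phi_k=\phi(g_k)$ satisfies $|\phi_k|\ge1/M$.

(C4) For a fixed pair $b\ge1$, $j\ge2$, we have $|\kappa_{b,j}(g_k)|\ge1/M$ for all $k$. Either $b=1$ or $\Sigma=I$.

The signal has variance of order $K$, and (C1) allows the error to be as large. Changing the sign of $\beta_k$ if necessary, we take $\phi_k>0$. Some nonlinearity is needed, because a group with a linear link can be split without changing the regression function. Our procedures use $K$, $p$, $M$, $b$ and $j$, but not $\Sigma$ or the links.

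The next proposition shows that the residuals contain the information that $\beta_{LS}=\Sigma^{-1}E(VY)$ lacks.

**Proposition 1.** *Assume (C1)–(C4). Then $\beta_{LS}=\sum_k\phi_k\beta_k$. The joint cumulant tensor of $b$ copies of $Y-\beta_{LS}^\top V$ and $j$ copies of $\Sigma^{-1}V$ is*

$$\sum_{k=1}^K\kappa_{b,j}(g_k)\,\beta_k^{\otimes j}.$$

An entry of this tensor is nonzero exactly when its indices lie in one group, so the partition is identified. The case $(b,j)=(1,2)$ is the residual-based principal Hessian matrix of Li (1992).

For lower bounds we use the *reference model* $\mathcal M(g,\sigma)$. In it, $\Sigma=I$, every group has $p$ members, and every nonzero coefficient equals $p^{-1/2}$. All links equal a nonlinear Lipschitz function $g$ with $Eg(Z)=0$, and $\epsilon\sim N(0,\sigma^2K)$ with $\sigma>0$ fixed. The partition $\Pi$ is uniformly random, and everything else is known. If $\phi(g)\ne0$, this model satisfies (C1)–(C4) for some $M$ and a pair that attains (1.2).

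Suppose that we observe $n$ independent pairs $(v_i,y_i)$. We first ignore computation.

**Theorem 1.** *(i) Assume (C1)–(C4) with $b=1$. There is $C=C(M,j)$ such that, if $n\ge Cd\log d$, an exhaustive search recovers the partition with probability tending to one as $d\to\infty$.*

*(ii) In $\mathcal M(g,\sigma)$ there is $c=c(g,\sigma)>0$ such that, for large $d$, no procedure recovers the partition with probability at least $1/2$ when $n\le cd\log K$.*

We now give a polynomial-time procedure. Split the sample into four parts of size $N=\lfloor n/4\rfloor$. Let $l=b+j$ and $\omega=\exp(2\pi\sqrt{-1}/l)$, and let $e_1,\dots,e_d$ be the coordinate vectors.

**S1.** From the first part compute $\hat\Omega=(N-d+1)(\sum v_iv_i^\top)^{-1}$. From the second compute $\hat\beta_{LS}=\hat\Omega N^{-1}\sum v_iy_i$. Put $u=\mathrm{sign}(\hat\beta_{LS})/\sqrt d$.

**S2.** Divide the last two parts into batches of $l$ observations. For each batch form

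$$\tilde R=\sum_{s=1}^l\omega^s(y_s-\hat\beta_{LS}^\top v_s),\qquad \tilde X=\sum_{s=1}^l\omega^s\hat\Omega v_s,$$

$$H(w_1,\dots,w_j)=l^{-1}\,\mathrm{Re}\Big\{\tilde R^{\,b}\prod_{m=1}^jw_m^\top\tilde X\Big\}.$$

For a finite family $\mathcal W$ of arguments, split the batches of one part into $\lceil8\log(d|\mathcal W|)\rceil$ nearly equal blocks. Let $\hat T(w_1,\dots,w_j)$ be the median of the block means of $H$.

**S3.** If $p\le K$, join predictors $i$ and $i'$ when

$$|\hat T(e_i,e_{i'},\dots,e_{i'})|\ge p^{-j/2}/(4M^{j+1}).$$

If $p>K$, let $\hat A$ be the mean of the matrix $H(\cdot,\cdot,u,\dots,u)$ over the third part. Let $\xi_1,\dots,\xi_K$ be orthonormal eigenvectors for its $K$ largest absolute eigenvalues. From the fourth part compute

$$a_i=\{\hat T(\xi_m,e_i,u,\dots,u)\}_{m\le K},$$

and join $i$ and $i'$ when the absolute cosine between $a_i$ and $a_{i'}$ exceeds $1/2$. In both cases, report the connected components.

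Step S2 uses the cumulant formula of Good (1975), and the second case of S3 follows McSherry (2001). Least squares enters twice. It supplies the residuals, and its sign vector has correlation of order $K^{-1/2}$ with every index vector at once. This lets us reduce a tensor to a matrix.

**Theorem 2.** *Assume (C1)–(C4), and let $n\ge n_{b,j}(\log d)^{b+j}$. With probability tending to one as $d\to\infty$, steps S1–S3 recover the partition, and*

$$\max_k\|(\hat\beta_{LS})_{G_k}-\phi_k\beta_k\|_2\le C(d\log d/n)^{1/2}.$$

*The running time is polynomial in $n$ and $d$.*

Our main theorem shows that low-degree polynomials cannot do substantially better. For a set $I$ of predictors, let $x_I$ be the indicator that $I$ lies within one group.

**Theorem 3.** *Consider $\mathcal M(g,\sigma)$. There are constants $C=C(g,\sigma)$ and $\sigma_0=\sigma_0(g)$ with the following property. Let $D\ge2$, and suppose that either*

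$$\text{(a) } d\le n\le n^*C^{-D},\qquad\text{or}\qquad\text{(b) } \sigma\ge\sigma_0\ \text{ and }\ d\le n\le n^*D^{-C}.$$

*Then, for every polynomial $F$ of degree at most $D$ in the data and every $I$ with $2\le|I|\le D$,*

$$\mathrm{Cov}(x_I,F)^2\le K^{-2(|I|-1)}\,\mathrm{Var}(F).$$

*In particular, $E(F-x_{\{1,2\}})^2\ge\mathrm{Var}(x_{\{1,2\}})-K^{-2}$.*

As $q\to\infty$, we have $\mathrm{Var}(x_{\{1,2\}})\sim1/K$. So $F$ is asymptotically no better than a constant at deciding whether two predictors share a group.

**Remark 1.** Suppose that $d\le n\le n^*d^{-\eta}$ for a fixed $\eta>0$. Theorem 3 then covers degree $c\log d$ at every fixed signal-to-noise ratio. It covers degree $d^c$ when $\sigma\ge\sigma_0$. In both cases $c>0$ depends on $\eta$, $g$ and $\sigma$.

## 3. Applications

### 3.1. The sample size for particular links

Formula (1.2) is easy to evaluate.

| Condition on the link | Examples | $n^*$ |
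|---|---|---|
| $\kappa_{1,2}\ne0$ | $\max(t,0)$, $\log(1+e^t)$ | $dq$ |
| $\kappa_{1,2}=0$, $\kappa_{1,3}\neq0$ | logistic, probit, $\sin t$ | $dq^2$ |
| $r\ge4$, $\kappa_{2,2}\ne0$ | | $dq\min(q^{r-2},K)$ |

For the logistic and probit links, $\kappa_{1,2}=0$ by symmetry. Also $\kappa_{1,3}=E\{g'(Z)(Z^2-1)\}<0$, because $g'(t)$ decreases in $|t|$. The first two rows have $b=1$, so their upper bounds hold for unknown $\Sigma$. The third row shows that squaring the residuals helps when $K<q^{r-2}$.

The problem is hardest at $K=p=\sqrt d$, where the first two rows give $d^{3/2}$ and $d^2$. Order $d\log d$ observations suffice there for exhaustive search. For $K\le p$ the first row gives $Kd$, which is the number of coefficients in a model with no group structure at all.

### 3.2. Prediction and predictor selection

One might hope to predict well without finding the groups. Let $f(v)=E(Y\mid V=v)$ for the given partition, and let $\|\cdot\|$ denote the $L^2$ norm under $N(0,I)$.

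**Corollary 1.** *Consider $\mathcal M(g,\sigma)$ with $\phi(g)\neq0$, and let $d\to\infty$.*

*(i) If $n/(d\log d)\to\infty$, then $\hat f(v)=\hat\beta_{LS}^\top v$ satisfies $\|\hat f-f\|^2=\{1+o_P(1)\}K\,Eh(Z)^2$.*

*(ii) Suppose that (a) or (b) of Theorem 3 holds with $D\to\infty$. If $\hat f(v)$ is, for each $v$, a polynomial of degree at most $D$ in the data, then $E\|\hat f-f\|^2\ge\{1-o(1)\}K\,Eh(Z)^2$.*

*(iii) If $n\ge2n^*(\log d)^{r+1}$, a polynomial-time predictor satisfies $\|\hat f-f\|^2=o_P(K)$.*

Thus, between $d\log d$ and the threshold of Theorem 3, the linear predictor is asymptotically as good as any low-degree method. This is so although it misses a fixed fraction of the signal.

Selection of predictors is much easier than grouping them. Let $\Sigma=I$, and add $d'$ irrelevant independent standard normal predictors. By Bernstein's inequality, thresholding the entries of $n^{-1}\sum v_iy_i$ at $1/(2M^2\sqrt p)$ selects exactly the relevant predictors, with probability tending to one, once $n\ge Cd\log(d+d')$. Theorem 2 then applies to a fresh sample. The lower bounds on squared error are unchanged, since averaging over the added predictors increases neither the degree nor the risk.

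## Appendix: Proofs

Constants $C$ and $c$ may change from line to line. They depend on $(M,b,j)$ in the upper bounds and on $(g,\sigma)$ in the lower bounds. We write cum for a joint cumulant. Cumulants add over independent random vectors, and those of order at least three vanish for normal vectors.

### A.1. Proof of Proposition 1

Put $z_k=\beta_k^\top V$. Then $\Sigma^{-1}V$ is the sum of $\beta_kz_k$ and a normal vector independent of $z_k$. Hence the cumulant tensor of $g_k(z_k)$ and $j$ copies of $\Sigma^{-1}V$ is $\phi_k\beta_k$ for $j=1$, and $\kappa_{1,j}(g_k)\beta_k^{\otimes j}$ for $j\ge2$. For $j\ge2$, subtracting a linear function of $V$ from $Y$ changes nothing. Summing over $k$ gives the formula for $\beta_{LS}$ and the case $b=1$.

Now let $\Sigma=I$, take any $\theta\in\mathbb R^d$, and put $t_k=(\theta-\beta_{LS})^\top\beta_k$. Up to a constant, $(Y-\theta^\top V,V)$ is the sum of the independent vectors

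$$\big(h_k(z_k)-t_kz_k,\ \beta_kz_k\big),\quad k\le K,$$

the vector $(\epsilon,0)$, and a normal vector. The cumulant tensor is therefore $\sum_k\tilde\kappa_k\beta_k^{\otimes j}$, where $\tilde\kappa_k$ is the cumulant of $b$ copies of $h_k(Z)-t_kZ$ and $j$ copies of $Z$. By multilinearity,

$$|\tilde\kappa_k-\kappa_{b,j}(g_k)|\le C|t_k|\qquad\text{for }|t_k|\le1. \tag{A.1}$$

Taking $\theta=\beta_{LS}$ completes the proof. ∎

### A.2. Proofs of Theorems 1 and 2

Let $\delta=(d\log d/n)^{1/2}$ and $\|w\|_*=\min(\|w\|_2,\|w\|_1/\sqrt p)$. Let $T$ be the conditional mean of $H$ given the first two parts of the sample.

**Lemma 1.** *Assume (C1)–(C4), and let $\delta$ be smaller than a suitable constant. The following statements hold with probability tending to one.*

*(i) $\|\hat\beta_{LS}-\beta_{LS}\|_\infty\le C\delta/\sqrt p$, and the two vectors have the same signs.*

*(ii) There are numbers $\tilde\kappa_k$ with $1/(2M)\le|\tilde\kappa_k|\le C$ such that $T_0=\sum_k\tilde\kappa_k\beta_k^{\otimes j}$ satisfies*

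$$|(T-T_0)(w_1,\dots,w_j)|\le C\delta\prod_m\|w_m\|_*\quad\text{for all }w_1,\dots,w_j.$$

*(iii) Let $\mathcal W$ be chosen independently of the batches used, with $\log(d|\mathcal W|)\le cn$. Then, throughout $\mathcal W$,*

$$|(\hat T-T)(w_1,\dots,w_j)|\le C\{K^b\log(d|\mathcal W|)/n\}^{1/2}\prod_m\|w_m\|_2 .$$

*Proof.* Let $\Omega=\Sigma^{-1}$. For a fixed $a\ne0$, the ratio $a^\top\hat\Omega a/a^\top\Omega a$ is distributed as $(N-d+1)/\chi^2_{N-d+1}$ (Muirhead 1982, Theorem 3.2.12). By polarization, for fixed $a$ and $a'$,

$$|a^\top(\hat\Omega-\Omega)a'|\le C(\log d/n)^{1/2}\|a\|_2\|a'\|_2 \tag{A.2}$$

with probability at least $1-d^{-4}$. Also $\|\hat\Omega-\Omega\|_{op}\le C(d/n)^{1/2}$ with probability tending to one (Vershynin 2018, Chapter 4).

By Gaussian concentration, $Y$ has sub-Gaussian norm at most $C\sqrt K$. Moreover $\|E(VY)\|_2\le C\sqrt K$. Apply (A.2) to the pairs $(e_i,E(VY))$, and Bernstein's inequality to the variables $e_i^\top\hat\Omega VY$. This gives

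$$\|\hat\beta_{LS}-\beta_{LS}\|_\infty\le C(K\log d/n)^{1/2}\le C\delta/\sqrt p.$$

The entries of $\beta_{LS}$ have size at least $M^{-2}p^{-1/2}$, so (i) follows.

The cumulants of order $m$ of $(\tilde R,\tilde X)$, taken without conjugation, are $\sum_s\omega^{sm}$ times those of one observation. This factor is zero for $m<l$ and is $l$ for $m=l$. So $T$ is the cumulant tensor of $b$ copies of $Y-\hat\beta_{LS}^\top V$ and $j$ copies of $\hat\Omega V$. By Section A.1,

$$T=\sum_k\tilde\kappa_k(\hat\Omega\Sigma\beta_k)^{\otimes j}.$$

Part (i) gives $|t_k|\le C\delta$, so (A.1) gives the bounds on $\tilde\kappa_k$.

Let $S=(\beta_1,\dots,\beta_K)$ and $\Delta=(\hat\Omega-\Omega)\Sigma S$. Then $\|\Delta\|_{op}\le C\delta$. By (A.2), each row of $\Delta$ has norm at most $C\delta/\sqrt p$. Hence

$$\|S^\top w\|_2\le C\|w\|_*,\qquad\|\Delta^\top w\|_2\le C\delta\|w\|_*.$$

For vectors $a_1,\dots,a_j\in\mathbb R^K$ we have $|\sum_k\tilde\kappa_k\prod_ma_{mk}|\le C\prod_m\|a_m\|_2$. Expanding $\hat\Omega\Sigma S=S+\Delta$ proves (ii).

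Finally, $\|\hat\beta_{LS}\|_2\le C\sqrt K$, so $\tilde R$ has sub-Gaussian norm at most $C\sqrt K$. Hölder's inequality gives $EH^2\le CK^b\prod_m\|w_m\|_2^2$. Chebyshev's inequality within blocks, Hoeffding's inequality across blocks and a union bound prove (iii). ∎

*Proof of Theorem 2.* The bound on $\hat\beta_{LS}$ follows from Lemma 1(i).

Let $p\le K$. Lemma 1 gives $|\hat T-T_0|=o(p^{-j/2})$ at all arguments $(e_i,e_{i'},\dots,e_{i'})$. The value of $T_0$ is zero when $i$ and $i'$ are in different groups. Otherwise its size is at least $p^{-j/2}/(2M^{j+1})$. So S3 is correct.

Let $p>K$, and put $\lambda=K^{-(j-2)/2}$. The assumption on $n$ gives

$$K^{b/2}\delta\le\lambda(\log d)^{(1-l)/2}. \tag{A.3}$$

Since the signs in $u$ are correct, $\beta_k^\top u\asymp K^{-1/2}$. Hence

$$A_0=T_0(\cdot,\cdot,u,\dots,u)=\sum_k\lambda_k\beta_k\beta_k^\top,\qquad|\lambda_k|\asymp\lambda.$$

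We use the following inequality of Tropp (2016). For independent centered symmetric $d\times d$ matrices $B_i$,

$$E\Big\|\sum B_i\Big\|_{op}^2\le C\log d\,\Big\|\sum EB_i^2\Big\|_{op}+C(\log d)^2E\max_i\|B_i\|_{op}^2 .$$

The matrix $B=H(\cdot,\cdot,u,\dots,u)$ is the real part of a scalar multiple of $\tilde X\tilde X^\top$. Hölder's inequality gives $\|EB^2\|_{op}\le CK^bd$, and $(E\|B\|_{op}^m)^{1/m}\le CK^{b/2}d\,m^{l/2}$ for $m\geq 2$. Taking $m$ of order $\log n$ to bound the maximum, and using Lemma 1(ii),

$$\|\hat A-A_0\|_{op}=O_P\big[K^{b/2}\delta\{1+\delta(\log n)^{l/2}\}\big]=o_P(\lambda).$$

The last step uses (A.3), $l\ge3$ and $\delta^2(\log n)^l\le C\log d$.

Let $\Xi=(\xi_1,\dots,\xi_K)$. Since $A_0$ has rank $K$, Weyl's inequality gives

$$\|(I-\Xi\Xi^\top)A_0\|_{op}\le2\|\hat A-A_0\|_{op}.$$

Each $\beta_k$ is an eigenvector of $A_0$ with eigenvalue of size $\lambda$, up to constants. So the vectors $\Xi^\top\beta_k/\|\beta_k\|_2$ have inner products $1(k=k')+o_P(1)$, uniformly in $k$ and $k'$.

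For $i\in G_k$, the vector $a_i$ estimates $\Xi^\top A_0e_i=\lambda_k\beta_{ki}\Xi^\top\beta_k$, whose norm is of order $\lambda/\sqrt p$. By Lemma 1 and (A.3), each of its $K$ coordinates has error at most

$$C\delta/\sqrt p+CK^{b/2}\delta/\sqrt d=o\{\lambda/\sqrt{Kp}\}.$$

Thus the absolute cosines tend uniformly to one within groups and to zero between groups. ∎

*Proof of Theorem 1.* (i) For a set $I$, put $u_I=p^{-1/2}\sum_{i\in I}\mathrm{sign}(\hat\beta_{LS,i})e_i$. By Lemma 1(i),

$$|I\cap G_k|/(Mp)\le\beta_k^\top u_I\le M|I\cap G_k|/p .$$

Fix a small constant $\eta<1/(2M+2)$, and let $c_1=\eta^j/(4M^{j+1})$. There are at most $d^{Cp}$ pairs of sets $I,I'$ of size at most $p$. Using the third part of the sample, Lemma 1 gives $|\hat T-T_0|\le C\delta<c_1$ at all arguments $(u_I,u_{I'},\dots,u_{I'})$, if $n/(d\log d)$ is large enough.

Call a set $G$ of size $p$ *admissible* if $|\hat T(u_I,u_{I'},\dots,u_{I'})|\ge c_1$ for all $I,I'\subseteq G$ of size at least $\eta p$. Every $p$-subset of a true group is admissible.

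Conversely, an admissible set has fewer than $\eta p$ members outside some true group, which we call its owner. Otherwise the set could be split into two parts of size at least $\eta p$ that meet no common group. Then $T_0$ would vanish on that pair.

Choose a maximal family of admissible sets whose pairwise intersections have size less than $\eta p$. A $p$-subset of $G_k$ meets some member in at least $\eta p$ points, so every group owns a member. No group owns $2M$ members, since Bonferroni's inequality would then give

$$Mp\ge2M(1-\eta)p-2M^2\eta p,$$

which is false. So the family has at most $2MK$ members.

Now use the fourth part. For each member $G$ and each $i$, Lemma 1 estimates $T_0(e_i,u_G,\dots,u_G)$ with error at most $C\delta/\sqrt p$. This quantity has size at least $c/\sqrt p$ when $i$ is in the owner of $G$, and at most $C\eta/\sqrt p$ otherwise. These constants do not depend on $\eta$. For small $\eta$ and $\delta$, thresholding returns exactly the owner of each member, and hence all the groups.

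(ii) The linear part $\phi(g)p^{-1/2}\sum_iV_i$ of the regression function does not depend on $\Pi$. So each observation carries mutual information at most $\frac12\log\{1+Eh(Z)^2/\sigma^2\}$ about $\Pi$. There are at least $(K!)^{p-1}\ge K^{d/4}$ partitions, and Fano's inequality applies. ∎

### A.3. Three lemmas for the lower bound

Work in $\mathcal M(g,\sigma)$. Put

$$f_0(V)=K^{-1/2}\sum_kh(\beta_k^\top V),\qquad \sigma_1^2=\sigma^2+Eh(Z)^2,\qquad W_0=\{f_0(V)+\epsilon/\sqrt K\}/\sigma_1 .$$

Let $W=(W_0,V_1,\dots,V_d)$. The map from $(Y,V)$ to $W$ is linear and invertible, and does not depend on $\Pi$. We may therefore regard $F$ as a polynomial in $n$ copies of $W$. Given $\Pi$, the vector $W$ has mean zero and identity covariance.

Let $\psi_a$ be the orthonormal Hermite polynomials for $Q=N(0,I_{d+1})$, indexed by multi-indices $a$. Put $\mu_a=E\{\psi_a(W)\mid\Pi\}$.

**Lemma 2.** *For every $F=\sum_{1\le|a|\le D}c_a\psi_a$,*

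$$\sum_a6^{-|a|}c_a^2\le\Lambda\,\mathrm{Var}\{F(W)\mid\Pi\}.$$

*Here $\Lambda\ge1$ can be taken to be $C^D$ in general, and $C$ when $\sigma\ge\sigma_0$.*

*Proof.* Let $P$ be the law of $W$ given $\Pi$, and let $L=dQ/dP$. Then

$$2\log L\le\{Eh(Z)^2W_0^2+2\sigma_1|W_0f_0|+f_0^2\}/\sigma^2 .$$

Under $Q$, the variable $f_0$ is independent of $W_0$ and has sub-Gaussian norm bounded in terms of $g$. Hence $E_QL^\alpha\le C$ for some $\alpha\in(0,1)$. For large $\sigma$ the right side is at most $W_0^2/4+33f_0^2/\sigma^2$, so that $E_QL^2\le C$.

We use hypercontractivity: $\|G\|_4\le3^{m/2}\|G\|_2$ for polynomials $G$ of degree at most $m$, with norms under $Q$ (Janson 1997, Chapter 5). Let $\bar F=F-E_PF$, and let $F_m$ be the Hermite component of $F$ of degree $m\ge1$. If $E_QL^2\le C$, then

$$\|F_m\|_2^2=E_Q(\bar FF_m)\le(E_P\bar F^2)^{1/2}(E_QLF_m^2)^{1/2}\le C3^{m/2}(E_P\bar F^2)^{1/2}\|F_m\|_2 .$$

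So $\|F_m\|_2^2\le C3^mE_P\bar F^2$. Multiplying by $6^{-m}$ and summing gives the claim.

In general, let $\gamma=2\alpha/(1+\alpha)$. Hölder's inequality gives

$$E_Q|\bar F|^\gamma\le(E_P\bar F^2)^{\gamma/2}(E_QL^\alpha)^{1-\gamma/2}.$$

Interpolating $L^2$ between $L^\gamma$ and $L^4$, and using hypercontractivity, gives $\|\bar F\|_2\le C^D\|\bar F\|_\gamma$. The claim follows. ∎

The next lemma adapts the argument of Schramm and Wein (2022), with Lemma 2 in place of additive normal noise.

**Lemma 3.** *Let $x$ be a function of $\Pi$, and let $F$ have degree at most $D$. Then*

$$\mathrm{Cov}(x,F)^2\le\mathrm{Var}(F)\sum_{t\ge1}(\Lambda n)^t\sum_{a_1,\dots,a_t}6^{\sum_s|a_s|}\,\mathrm{cum}(x,\mu_{a_1},\dots,\mu_{a_t})^2,$$

*where the inner sum is over nonzero multi-indices with $\sum_s|a_s|\le D$.*

*Proof.* Assume that $EF=0$. Write

$$F=\sum_{A\subseteq\{1,\dots,n\}}\sum_{a_A}c(a_A)\prod_{s\in A}\psi_{a_s}(W^{(s)}),$$

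where $a_A=(a_s)_{s\in A}$ has nonzero members. Substitute $\psi_a=\mu_a+(\psi_a-\mu_a)$. The coefficient of $\prod_{s\in B}\{\psi_{a_s}(W^{(s)})-\mu_{a_s}\}$ is

$$\tilde c(a_B)=\sum_{A\supseteq B}\sum_{a_{A\setminus B}}c(a_A)\prod_{s\in A\setminus B}\mu_{a_s}.$$

It vanishes when the total degree $|a_B|$ exceeds $D$.

Given $\Pi$, terms with different $B$ are orthogonal. Lemma 2 bounds the covariance matrix for one observation from below, and Kronecker products preserve this ordering. Together with Jensen's inequality, this gives

$$EF^2\ge\sum_B\sum_{a_B}\Lambda^{-|B|}6^{-|a_B|}\{E\tilde c(a_B)\}^2 .$$

The moment–cumulant relation gives

$$E\Big(x\prod_{s\in A}\mu_{a_s}\Big)=\sum_{B\subseteq A}\mathrm{cum}\{x,(\mu_{a_s})_{s\in B}\}\,E\prod_{s\in A\setminus B}\mu_{a_s}.$$

Hence $E(xF)=\sum_B\sum_{a_B}\mathrm{cum}\{x,(\mu_{a_s})_{s\in B}\}\,E\tilde c(a_B)$. The term $B=\emptyset$ equals $Ex\,EF=0$. Apply the Cauchy–Schwarz inequality, and note that there are at most $n^t$ sets $B$ of size $t$. ∎

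Since the group sizes are fixed, indicators $x_I$ on disjoint sets are weakly dependent. Bounds of the following kind were developed by Féray (2018) and Even, Giraud and Verzelen (2025). We give a short proof of the version we need.

**Lemma 4.** *For $s=0,\dots,t$, let $\mathcal E_s$ be a nonempty family of nonempty sets of predictors, with union $U_s$. Put $J_s=\prod_{I\in\mathcal E_s}x_I$ and $\nu=|\bigcup_sU_s|$. Let $m$ be the number of connected components of the hypergraph with edge set $\bigcup_s\mathcal E_s$. Let $m'$ be the corresponding number for the edges $U_0,\dots,U_t$. If $\nu^2\le p$, then*

$$|\mathrm{cum}(J_0,\dots,J_t)|\le\{4(t+1)\}^{t+1}K^{-(\nu-m)}(\nu^2/p)^{m'-1}.$$

*Proof.* Give the groups uniformly random labels. Let $E_0$ denote expectation when the predictors instead receive independent uniform labels from $\{1,\dots,K\}$. Put $\Phi_a(z)=\prod_{i=0}^{a-1}(1-iz)$. For a set $U$ in which label $k$ occurs $a_k$ times, define

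$$w_U(z)=\prod_k\Phi_{a_k}(z)\Big/\Phi_{|U|}(z/K).$$

Then $w_U(1/p)$ is the density of the true law of the labels on $U$ with respect to the independent law.

For $B\subseteq\{0,\dots,t\}$, let $U_B=\bigcup_{s\in B}U_s$ and $M_B(z)=E_0\{w_{U_B}(z)\prod_{s\in B}J_s\}$. Define

$$\Psi(z)=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{B\in\mathcal P}M_B(z),$$

where the sum is over partitions of $\{0,\dots,t\}$. The required cumulant is $\Psi(1/p)$.

On the disc $|z|\le\nu^{-2}$, each $w_U$ is analytic and $|w_U|\le2e^{1/2}<4$. Define the rank of a hypergraph as its number of vertices minus its number of components. Then $E_0\prod_{s\in B}J_s$ equals $K$ to the power minus the rank of $\bigcup_{s\in B}\mathcal E_s$. Rank is subadditive, so on this disc

$$|\Psi(z)|\le\{4(t+1)\}^{t+1}K^{-(\nu-m)}.$$

By the Schwarz lemma, it suffices to show that $\Psi(z)=O(z^{m'-1})$ at zero.

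The coefficient of $z^i$ in $\log\Phi_a(z)$ is a polynomial in $a$ of degree $i+1$ that vanishes at $a=0,1$. Hence

$$\log\Phi_a(z)=\sum_{i\ge2}\binom ai\gamma_i(z),\qquad\gamma_i(z)=O(z^{i-1}).$$

It follows that $w_U=\prod_{I\subseteq U,\,|I|\ge2}(1+\vartheta_I)$, where

$$\vartheta_I=\exp\{\gamma_{|I|}(z)x_I-\gamma_{|I|}(z/K)\}-1=O(z^{|I|-1}).$$

The variable $\vartheta_I$ depends only on the labels in $I$.

Replace each $\vartheta_I$ by $y_I\vartheta_I$, so that $\Psi$ becomes a polynomial in the variables $y_I$. Suppose that $y_I=0$ outside a family $\mathcal F$, and that $\mathcal F\cup\{U_0,\dots,U_t\}$ is disconnected. Then $\{0,\dots,t\}$ splits into nonempty sets $B_1$ and $B_2$ with $M_B=M_{B\cap B_1}M_{B\cap B_2}$ for all $B$. This factorization forces $\Psi=0$, just as for independent random variables.

So each monomial of $\Psi$ involves a family $\mathcal F$ that connects all $m'$ components. Such a family has $\sum_{I\in\mathcal F}(|I|-1)\ge m'-1$. The coefficient of the monomial is therefore $O(z^{m'-1})$. ∎

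### A.4. Proof of Theorem 3

Put $n_1=\Lambda n$ and $\zeta=n_1/n^*$. By taking $C$ large in (a) or (b), we can make $\zeta$ smaller than any prescribed negative power of $D$. Since $n_1\ge d$ and $n^*\le dq^{r-1}$,

$$q^{-1}\le\zeta^{1/(r-1)}. \tag{A.4}$$

In particular, we may assume that $p\ge4D^2$.

*Step 1: the cumulants of one observation.* Consider a tuple of $l\ge3$ coordinates of $W$. Suppose that $b$ of them equal $W_0$, and that the other $j=l-b$ are predictors forming the set $I'$. As in Section A.1, their joint cumulant given $\Pi$ is

$$\sigma_1^{-b}\kappa_{b,j}(g)K^{-b/2}p^{-j/2}x_{I'}\qquad\text{if }b,j\ge1.$$

It is $\sigma_1^{-l}\kappa_{l,0}(g)K^{1-l/2}$ if $j=0$, and zero if $b=0$. Since $h$ is Lipschitz, $|\sigma_1^{-b}\kappa_{b,j}(g)|\le(Cl)^{2l}$.

Split this cumulant tensor into a *fixed* part, with $|I'|\le1$, and a *random* part, with $|I'|\ge2$. The fixed part does not depend on $\Pi$. Its squared Euclidean norm is at most

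$$(Cl)^{4l}\Big(K^{2-l}+\sum_{b=1}^{l-1}\binom lb\,dK^{-b}p^{-(l-b)}\Big)\le(Cl)^{5l}q^{-(l-2)}. \tag{A.5}$$

A nonzero entry of the random part has $j\ge2$ and $\kappa_{b,j}(g)\ne0$. Therefore $n_{b,j}\ge n^*$. Also $n_{b,j}\ge dq^{l-2}\ge n^*q^{l-r-1}$. Using the first bound for $l\le r+1$, and the second with (A.4) otherwise, we get

$$n_1/n_{b,j}\le\zeta^{l/(3r)},\qquad q^{-(l-2)}\le\zeta^{l/(3r)}. \tag{A.6}$$

*Step 2: expansion.* The first two cumulants of $W$ agree with those of $Q$. Expand $E\{\exp(w^\top W-\|w\|_2^2/2)\mid\Pi\}$ in powers of $w$. If $a$ is represented by a tuple of $|a|$ coordinates, then $\sqrt{a!}\,\mu_a$ is a sum over the partitions of the tuple's positions into blocks of size at least three. Each term is the product of the cumulants of its blocks.

Insert this expansion into Lemma 3 with $x=x_I$. Bound sums over multi-indices by sums over ordered tuples, and let $L\le D$ denote the total degree. A *shape* specifies $t$, the lengths of the $t$ tuples, their partitions into blocks, and whether each block uses the fixed or the random part. There are at most $D^{CL}$ shapes of total degree $L$. By the Cauchy–Schwarz inequality we may treat them separately, at the cost of another factor $D^{CL}$.

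If one of the $t$ tuples has no random block, the cumulant with $x_I$ is zero. Otherwise the sum of squares factorizes, and each fixed block contributes at most (A.5).

For the random blocks, specify also which positions hold $W_0$, which predictors coincide, and which members of $I$ they equal, if any. There are at most $D^{CL}$ such patterns.

*Step 3: the contribution of one pattern.* Suppose that there are $\tau\ge t$ random blocks $B$, of types $(b_B,j_B)$. Apply Lemma 4 with $\mathcal E_0=\{I\}$. For $s\geq 1$, let $\mathcal E_s$ consist of the predictor sets of the random blocks in tuple $s$. Here $\nu\le2D$, and the pattern can be realized in at most $d^{\nu-|I|}$ ways. Apart from a factor $D^{CL}$ and the fixed blocks, its contribution is at most

$$\Gamma=n_1^t\,d^{\nu-|I|}K^{-2(\nu-m)}p^{-2(m'-1)}\prod_BK^{-b_B}p^{-j_B}.$$

Let $\rho=\nu-m-(|I|-1)$ be the rank that the random blocks add to that of $I$. We have

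$$m-1\le\rho\le\sum_B(j_B-1),\qquad0\le m-m'\le\tau-t .$$

The first inequality holds because every component has at least two vertices, and the second by subadditivity of rank. The last holds because merging the blocks of each tuple requires at most $\tau-t$ mergers in all.

Now use the identities

$$n_1K^{-b}p^{-j}=(n_1/n_{b,j})(q/p)^{j-1},\qquad \nu-|I|=\rho+m-1,\qquad d=Kp.$$

Since $q\le p$, they give

$$\Gamma\le K^{-2(|I|-1)}\Big\{n_1^{t-\tau}d^{m-1}(q/K)^\rho p^{-2(m'-1)}\Big\}\prod_B\frac{n_1}{n_{b_B,j_B}} .$$

Since $q\le K$ and $\rho\ge m-1$, the term in braces is at most

$$n_1^{t-\tau}(pq)^{m-1}p^{-2(m'-1)}\le(pq/n_1)^{\tau-t}(q/p)^{m'-1}\le1 .$$

The last inequality uses $n_1\ge d\ge pq$.

*Step 4: summation.* By (A.5) and (A.6), each block of size $l$, fixed or random, supplies a factor $\zeta^{l/(3r)}$. The block sizes add to $L$. Lemma 3 therefore gives, for a constant $C_1$,

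$$\mathrm{Cov}(x_I,F)^2\le\mathrm{Var}(F)\,K^{-2(|I|-1)}\sum_{L\ge1}\big(D^{C_1}\zeta^{1/(3r)}\big)^L .$$

The sum is at most one when $\zeta\le(2D^{C_1})^{-3r}$, which proves the first claim.

The second claim follows from

$$E(F-x)^2\ge\mathrm{Var}(x)-2\,\mathrm{Cov}(x,F)+\mathrm{Var}(F)$$

on minimizing over $\mathrm{Var}(F)$. ∎

### A.5. Proof of Corollary 1

(i) We have $\|\hat f-f\|^2=K\,Eh(Z)^2+\|\hat\beta_{LS}-\beta_{LS}\|_2^2$. By Lemma 1(i), the last term is $O_P(K\delta^2)$.

(ii) Let $f_a$ be the Hermite coefficients of $f$. If $|a|=j\ge2$ and $a$ has support $I$, then

$$f_a=\kappa_{1,j}(g)\,p^{-j/2}x_I/\sqrt{a!},\qquad\sum_{|a|=j}f_a^2=K\kappa_{1,j}(g)^2/j! .$$

Let $\mathsf P$ be the orthogonal projection onto polynomials of degree at most $D$ in the data. The Hermite coefficients of $\hat f$ are such polynomials. Hence, for fixed $J$,

$$E\|\hat f-f\|^2\ge\sum_{2\le|a|\le J}\{Ef_a^2-E(\mathsf Pf_a)^2\}.$$

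Theorem 3 and the bound $Ex_I\le K^{-(|I|-1)}$ give $E(\mathsf Px_I)^2\le2K^{-2(|I|-1)}$. Summing over supports,

$$\sum_{|a|=j}E(\mathsf Pf_a)^2\le C_jp^{-j}\sum_{i=1}^jd^iK^{-2(i-1)}\le C_jKq^{1-j}.$$

This is $o(K)$, because $q\to\infty$ by (A.4). Let $J\to\infty$ and use $\sum_{j\ge2}\kappa_{1,j}(g)^2/j!=Eh(Z)^2$.

(iii) Apply Theorem 2 to half of the sample, with a pair that attains (1.2). This gives the partition, and unit vectors $\hat\beta_k$ supported on $G_k$ with $1-(\hat\beta_k^\top\beta_k)^2\le C\delta^2$.

From the other half, estimate the coefficient of $He_m(\hat\beta_k^\top v)/\sqrt{m!}$ in $f$ by a sample mean, for $k\le K$ and $1\le m\le J$. These functions are orthonormal, and each estimate has variance at most $C_JK/n$. Since $g$ is Lipschitz, its squared Hermite coefficients beyond degree $J$ sum to at most $C/J$. The conditional risk is therefore at most

$$K\{C_J(\delta^2+K/n)+C/J\}.$$

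Let $J\to\infty$ slowly. ∎
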